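# THE MINIMAX RATE OF CONVERGENCE OF DEPTH CONTOURS FOR ELLIPTIC DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

He and Wang (1997) gave conditions under which, at a fixed elliptic distribution, the depth contour enclosing a fraction $\alpha$ of the data eventually lies between the ellipsoids of probability $\alpha-\varepsilon$ and $\alpha+\varepsilon$. We determine how small $\varepsilon$ can be. Take $n$ observations in dimension $p\ge2$ with Huber contamination fraction $\eta$. Over all elliptic distributions with a continuous radial distribution function, the minimax error is
$$\min\{1,\ \sqrt{p^3/n}+p\eta\}$$
up to universal constants. The lower bound applies to every method and already holds for the linear images of one known log-concave density. The upper bound is attained by an affine invariant depth without tuning constants, and needs no moment, smoothness or unimodality condition. The same depth attains the optimal rate $\min\{1,p/\sqrt n+\sqrt p\,\eta\}$ at the normal. In contrast, the contours of the halfspace, simplicial and zonoid depths, and of a standard class of M-estimators, do not converge uniformly over the elliptic class, even in the plane.

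*AMS subject classifications.* Primary 62H12; secondary 62F35, 62C20, 62G30.

*Key words and phrases.* Contour, data depth, elliptic distributions, Mahalanobis ranks, minimax lower bound, robustness.

**1. Introduction.** A depth orders the points of $R^p$ by their centrality in a dataset. Its $\alpha$th contour bounds the region $S_n(\alpha)$ occupied by the deepest fraction $\alpha$ of the observations. He and Wang (1997) asked that such contours recover the ellipsoids of an elliptic model and that they resist outliers. Under conditions on the depth, they proved that almost surely
$$S_{\alpha-\varepsilon}\subset S_n(\alpha)\subset S_{\alpha+\varepsilon}\tag{1.1}$$
for all large $n$, where $S_\alpha$ is the model ellipsoid of probability $\alpha$.

A special feature of (1.1) is that it measures error by probability content. For univariate quantiles, this is the scale on which the inequality of Dvoretzky, Kiefer and Wolfowitz (1956) gives the rate $n^{-1/2}$ at every continuous distribution. One may therefore ask whether (1.1) can hold at a rate free of the radial law, and what the best such rate is.

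Contour convergence at a fixed distribution was studied by Nolan (1992), Zuo and Serfling (2000) and Dyckerhoff (2016), among others. Hallin, del Barrio, Cuesta-Albertos and Matrán (2021) discuss the corresponding Glivenko–Cantelli property of Mahalanobis ranks. Brunel (2019) obtained finite sample Hausdorff bounds for halfspace depth regions, under regularity conditions that enter the constants.

The closest minimax results concern parameters. Chen, Gao and Ren (2018) found the rate $\sqrt{p/n}+\eta$ for the scatter matrix in operator norm. Lau and Ramachandran (2025) showed that, with a known center and no contamination, Tyler's estimator of shape reaches $\sqrt{p/n}$ at every radial law. Converting such bounds into (1.1) costs a factor $L$, the steepness of the radial distribution function, and so gives nothing uniform. If part of the mass lies in a very thin shell, a minute error in the parameters carries a contour across all of it.

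We show that the factor $L$ is unavoidable up to $L=p$, and that beyond this point it can be replaced by $p$. The worst elliptic distribution is thus, up to a constant, no harder than the worst log-concave one. Without contamination, a small error $\varepsilon$ in (1.1) takes on the order of $p^2/\varepsilon^2$ observations at the normal and $p^3/\varepsilon^2$ in general.

Our construction minimizes a measure of asymmetry, an idea used on the line by Schuster and Narvarte (1973) and recently developed by Compton and Valiant (2025). The measure applies the quadrant count of Blomqvist (1950) to radially trimmed data, in the spirit of the symmetry tests of Beran (1979) and Koltchinskii and Li (1998). The lower bound uses Fano's inequality and the contamination argument of Chen, Gao and Ren (2018). What is new is the error bound free of the radial law, with its exact dependence on $p$.

Section 2 describes the least favorable models and the optimal depth, and states the main results. Section 3 treats the classical depths and spherical contours. All proofs are in the Appendix.

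**2. Preliminaries and main results.** Throughout, $p\ge2$, $n\ge 1$, $0\le\eta<1$, and $c,C$ denote positive universal constants. Let $\mathcal E$ be the class of laws $F$ of $\mu+\Sigma^{1/2}RU$. Here $\Sigma$ is positive definite, $U$ is uniform on the unit sphere, and $R>0$ is independent of $U$ with a continuous distribution function $H$. Put
$$e(x)=(x-\mu)'\Sigma^{-1}(x-\mu),\qquad \rho(x)=H\big(e(x)^{1/2}\big),\qquad S_\alpha=\{x:\rho(x)\le\alpha\}.$$
For $0<\alpha<1$, $S_\alpha$ is an ellipsoid of probability $\alpha$. It is empty for $\alpha<0$ and equals $R^p$ for $\alpha\ge1$. With $r_\alpha=\inf\{r:H(r)\ge\alpha\}$, define the steepness
$$L(F)=\operatorname*{ess\,sup}_{r>0}\,(r+r_{1/2})H'(r),$$
and let $L(F)=\infty$ if $H$ is not absolutely continuous. This quantity is scale free. Integration over $(0,r_{1/2})$ shows that $L(F)\ge1/2$.

The error of a family of estimated regions is
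$$\operatorname{err}(S_n,F)=\inf\{\varepsilon>0:\ \text{(1.1) holds for all }\alpha\in(0,1)\}\le 1 .$$
Estimators are assumed measurable, in the sense that such inclusions are events. An *$\eta$-contaminated sample* from $F$ consists of $n$ independent draws from $(1-\eta)F+\eta G$ for some distribution $G$. We write
$$\kappa=\min\{1,\ \sqrt{p/n}+\eta\}.$$

The lower bound uses the laws $F_{\beta,\mu,\Sigma}$ with density proportional to $\exp\{-e(x)^{\beta/2}\}$. They are normal for $\beta=2$ and log-concave for $\beta\ge1$. As $\beta$ increases to $p$ their contours crowd together, while the information about shape stays bounded. Below, $K$ denotes Kullback–Leibler divergence.

LEMMA 1. *Let $1/p\le\beta\le p$ and $\lambda=\sqrt{p\beta}$. Then:*

(a) *$L(F_{\beta,\mu,\Sigma})\le2\lambda$;*

(b) *$\log(r_{1/2+\varepsilon}/r_{1/2-\varepsilon})\le24\varepsilon/\lambda$ for $0<\varepsilon\le1/4$;*

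(c) *$K(F_{\beta,0,I+\tau uu'}\,\|\,F_{\beta,0,I})\le\tau^2$ for $|u|=1$ and $0<\tau\le1/4$.*

LEMMA 2. *Let $F_0$ and $F_u$, $|u|=1$, be distributions with $K(F_u\|F_0)\le\tau^2$, where $0<\tau\le\max\{\sqrt{p/n},\eta\}/12$. Let $B_u$ be events determined by $n$ observations, with $B_u\cap B_v=\emptyset$ whenever $|u'v|\le1/2$. Then for some $u$ and some $\eta$-contaminated sample from $F_u$, the event $B_u$ has probability at most $3/4$.*

We next construct the depth. For a trial center $m$ and a positive definite matrix $A$, let $d(x)=(x-m)'A(x-m)$. Let $\mathcal X(m,A)$ consist of the functions
$$\operatorname{sgn}\{u'(x-m)\}\qquad\text{and}\qquad\operatorname{sgn}\{u'(x-m)\}\operatorname{sgn}\{v'(x-m)\},$$
where $u,v\ne0$, $u'A^{-1}v=0$ and $\operatorname{sgn}0=0$. For a dataset $x_1,\dots,x_n$, define
$$T_n(m,A)=\sup_{y\in R}\ \sup_{\chi\in\mathcal X(m,A)}\Big|\frac1n\sum_{i=1}^n1\{d(x_i)>y\}\,\chi(x_i)\Big|.\tag{2.1}$$
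Thus $T_n$ is small when the observations outside each trial ellipsoid are split evenly by every pair of conjugate hyperplanes through $m$. Since $nT_n$ is an integer, a minimizer exists. Take any minimizer and set
$$\rho_n(x)=\frac1n\#\{i:d(x_i)<d(x)\},\qquad D_n(x)=1-\rho_n(x),\qquad S_n(\alpha)=\{x:\rho_n(x)<\alpha\}.\tag{2.2}$$
The region $S_n(\alpha)$ is the set of points at least as deep as the $\lceil\alpha n\rceil$th deepest observation. Apart from rounding, this is the region of He and Wang.

The set of minimizers is affine equivariant. For data spanning $R^p$, an equivariant Borel choice is obtained by mapping the first affinely independent $(p+1)$-tuple to a fixed simplex and making a semialgebraic selection there. Our bounds hold for every choice.

For the next two lemmas, take $\mu=0$ and $\Sigma=I$. Suppose $A$ has smallest eigenvalue $1$ and largest eigenvalue $1+\delta$. For $b\in R^p$ and $r\ge0$, write
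$$Q(x)=x'Ax-2b'x,\qquad w=\delta r+|b|.$$
When $0<w\le r/10$, define the *ramp*
$$\varphi(x)=\Psi(Q(x)),\qquad \Psi(y)=\psi\Big(\frac12+\frac{y-r^2}{10rw}\Big),\qquad \psi(z)=\min\{1,\max(0,z)\}.\tag{2.3}$$
Let $\Phi$ consist of all ramps, the constant $1$, and the indicators of open or closed balls centered at $0$ and of their complements. Let $\mathcal X$ consist of all products $\operatorname{sgn}l_1\operatorname{sgn}l_2$ with $l_1,l_2$ affine, possibly constant. For a sample $X_1,\dots,X_n$ from $F$, put
$$\Delta_n=\sup_{\varphi\in\Phi,\ \chi\in\mathcal X}\Big|\frac1n\sum_{i=1}^n(\varphi\chi)(X_i)-\int\varphi\chi\,dF\Big|.$$

LEMMA 3. *For every $H$, $E\Delta_n\le C\sqrt{p/n}$. For $t>0$, $\Delta_n\le C\sqrt{(p+t)/n}$ with probability at least $1-e^{-t}$.*

The last lemma bounds the probability of the spherical shell swept out by a fitted contour.

LEMMA 4. *Let $x_1,\dots,x_n$ differ from $X_1,\dots,X_n$ in at most $k$ places, and suppose that $\gamma=\Delta_n+2k/n\le1/400$. Let $T_n(m,A)\le\gamma$, with $A$ scaled as above, and put $b=Am$. Then for every $r\ge0$,*
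$$\omega(r):=P\{|R-r|\le\delta r+|b|\}\le360\min\{L(F),p\}\,\gamma .$$
*If $A=I$, then also $\omega(r)\le76\sqrt p\,\gamma$.*

We can now state the lower bound and the matching upper bound.

THEOREM 1. *Let $1/p\le\beta\le p$ and $\varepsilon=\min\{1/4,\ \sqrt{p\beta}\,\kappa/2000\}$. For every set-valued estimator $\hat S$, there are a matrix $\Sigma$ and an $\eta$-contaminated sample from $F_{\beta,0,\Sigma}$ for which*
$$P\{S_{1/2-\varepsilon}\subset\hat S\subset S_{1/2+\varepsilon}\}\le3/4 .$$

THEOREM 2. *Let $X_1,\dots,X_n$ be a sample from any $F\in\mathcal E$, and let $t>0$. With probability at least $1-e^{-t}$, the following holds for every $k$, every dataset obtained by replacing at most $k$ observations, and every minimizer of (2.1):*
$$\operatorname{err}(S_n,F)\le\sup_{x\in R^p}|\rho_n(x)-\rho(x)|\le C\min\{L(F),p\}\Big(\sqrt{\frac{p+t}n}+\frac kn\Big).$$
*For every $\eta$-contaminated sample from $F$, $E\operatorname{err}(S_n,F)\le C\min\{L(F),p\}\,\kappa$.*

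COROLLARY 1. *For $2\le L\le\infty$ and $\eta$-contaminated samples,*
$$c\min\{1,\min(L,p)\kappa\}\le\inf_{S_n}\ \sup_{F\in\mathcal E:\,L(F)\le L}\ \sup_G\ E\operatorname{err}(S_n,F)\le C\min\{1,\min(L,p)\kappa\},$$
*where the infimum is over all estimators of the regions. In particular, the minimax error is of order $\min\{1,\sqrt{p^3/n}+p\eta\}$ over $\mathcal E$. Over the normal family it is of order $\min\{1,p/\sqrt n+\sqrt p\,\eta\}$. The depth (2.2) attains all these rates.*

REMARK 1. Theorem 1 concerns only the median contour. The estimator may use the center and the radial law, and it need not be convex, equivariant or derived from a depth. No strengthening of the conditions on the depth can therefore improve the rate.

REMARK 2. The upper level sets of $D_n$ are closed and convex. For uncontaminated data, Theorem 2 with $t=2\log n$ shows that $D_n\to1-\rho$ uniformly, almost surely. Hence $D_n$ satisfies conditions (D1)–(D5) of He and Wang at every elliptic density that is everywhere positive.

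REMARK 3. Ellipsoids have Vapnik–Červonenkis dimension of order $p^2$. A uniform law over ellipsoids in place of Lemma 3 would give only $p^2/\sqrt n$ in Theorem 2. We save a factor $\sqrt p$ because the width of each ramp is tied to the distance of its ellipsoid from a centered ball. The ramps enter only the proof.

**3. Applications and examples.** We first examine the depths discussed by He and Wang. Let $F^\sigma$ have density proportional to $\exp\{-(|x|^2-1)^2/\sigma^2\}$. This density is spherical, smooth and everywhere positive.

EXAMPLE 3.1 (Location-scatter estimates). An M-estimator in the sense of Maronna (1976) solves
$$\sum_{i=1}^nv_1(e_i)(x_i-\hat\mu)=0,\qquad\frac1n\sum_{i=1}^nv_2(e_i)(x_i-\hat\mu)(x_i-\hat\mu)'=\hat\Sigma,\tag{3.1}$$
with $e_i=(x_i-\hat\mu)'\hat\Sigma^{-1}(x_i-\hat\mu)$. It orders points by their estimated Mahalanobis distance. Assume that $v_1$ is continuous and positive on $(0,\infty)$, and that
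$$\lim_{s\to0}sv_2(s)=0,\qquad\liminf_{s\to\infty}sv_2(s)>p .$$
This covers the sample mean and covariance matrix and the multivariate $t$ estimators.

EXAMPLE 3.2 (Halfspace, simplicial and zonoid depths). These depths are positive at the observations, with closed halfspaces and simplices, and vanish outside their convex hull. Hence $S_n(1/2)$ lies in the hull.

THEOREM 3. *Fix $n>p\ge2$ and $0<\varepsilon<1/2$. For each construction in Examples 3.1 and 3.2, and an uncontaminated sample from $F^\sigma$,*
$$\lim_{\sigma\to0}P\{S_{1/2-\varepsilon}\subset S_n(1/2)\subset S_{1/2+\varepsilon}\}=0 .$$

Thus the worst expected error of these contours is at least $1/2$ for every $n>p$. Their convergence cannot be made uniform in the radial law at any rate.

EXAMPLE 3.3 (Spherical contours). He and Wang also mention depths that are only rotation invariant. For spherical models we minimize $T_n(m,I)$ over $m$ alone and define the regions by (2.2).

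THEOREM 4. *Over the members of $\mathcal E$ with $\Sigma=I$, the minimax expected error for $\eta$-contaminated samples lies between $c\min\{1,\sqrt p\,\kappa\}$ and $C\min\{1,\sqrt p\,\kappa\}$. The construction of Example 3.3 attains this rate.*

Passing from spherical to elliptic contours therefore costs a factor $\sqrt p$ in the error, or a factor $p$ in the sample size.

These results also show where tracking the model and resisting outliers come into conflict. The halfspace median has breakdown point $1/3$ at elliptic models in every dimension $p\ge2$ [Donoho and Gasko (1992)]. Yet by Theorem 1 with $\beta=p$, once $\eta\ge500/p$ no method can guarantee, with probability above $3/4$, that its median contour lies between the two quartile ellipsoids. This is so at every sample size.

We have not optimized the constants, and we do not know whether the rate of Theorem 2 can be attained in polynomial time.

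## APPENDIX

**Proofs.** We write $Z=RU$ for a generic standardized observation, and $Z_j$, $U_j$ for the coordinates of $Z$ and $U$.

PROOF OF LEMMA 1. The variable $R^\beta$ has the gamma law with shape $a=p/\beta\in[1,p^2]$. With $y=r^\beta$, we have $rH'(r)=\beta y^ae^{-y}/\Gamma(a)$. The maximum of this function is $j^*=\beta a^ae^{-a}/\Gamma(a)$. Since $\beta\sqrt a=\lambda$, Stirling's bounds give $\lambda/3\le j^*\le2\lambda/5$.

(a) The median of a gamma law is at most its mean [Chen and Rubin (1986)], so $r_{1/2}/r\le(a/y)^{a/p}$. The function $y^{a(1-1/p)}e^{-y}$ is largest at $y=a(1-1/p)$. Hence
$$r_{1/2}H'(r)\le j^*\exp\big[a\{(1-1/p)\log(1-1/p)+1/p\}\big]\le j^*e^{a/p^2}\le ej^* .$$
It follows that $L(F)\le(1+e)j^*\le2\lambda$.

(b) The density $j(z)=\beta\exp(pz-e^{\beta z})/\Gamma(a)$ of $\log R$ is log-concave with maximum $j^*$. If $J$ is its distribution function, then $j/J$ is nonincreasing and $j/(1-J)$ is nondecreasing. Comparison with the mode gives $j\ge j^*\min(J,1-J)$. Thus $j\ge\lambda/12$ between the quartiles, which proves (b).

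(c) Since $ER^\beta=a$, the divergence equals
$$a\{E(1+\tau U_1^2)^{\beta/2}-1\}-\tfrac12\log(1+\tau).$$
Realize $U$ as the direction of a standard normal vector $N$, so that $E(N_1^2\mid U)=pU_1^2$. By Jensen's inequality,
$$E(1+\tau U_1^2)^{\beta/2}\le Ee^{\beta\tau U_1^2/2}\le Ee^{\tau N_1^2/(2a)}=(1-\tau/a)^{-1/2}.$$
By convexity and $a\ge1$,
$$a\{(1-\tau/a)^{-1/2}-1\}\le(1-\tau)^{-1/2}-1\le\tau/2+\tau^2/2 .$$
As $\frac12\log(1+\tau)\ge\tau/2-\tau^2/4$, the divergence is at most $\tau^2$. □

PROOF OF LEMMA 2. Suppose first that $\tau\le\sqrt{p/n}/12$, and take $G=F_u$. Start from three coplanar unit vectors at angles $0$, $\pi/3$ and $2\pi/3$. Extend them to a maximal set $u_1,\dots,u_M$ of unit vectors with $|u_i'u_j|\le1/2$ for $i\neq j$. The sets $\{v:|u_j'v|>1/2\}$ cover the sphere, and each has uniform measure at most $2e^{-p/8}$ [Ball (1997), Lemma 2.2]. Therefore $M^2\ge2M\ge e^{p/8}$. Fano's inequality for the disjoint events $B_{u_j}$ gives
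$$\min_jF_{u_j}^n(B_{u_j})\le\frac{n\tau^2+\log2}{\log M}\le\frac{16}{144}+\frac{\log2}{\log3}<\frac34 .$$

Otherwise $\tau\le\eta/12$. Take $u\perp v$. By Pinsker's inequality, the total variation distance between $F_u$ and $F_v$ is at most $\sqrt2\,\tau\le\eta$. The measure $(1-\eta)\max(F_u,F_v)$ then has mass at most $(1-\eta)(1+\eta)\le1$. Any probability measure above it is an $\eta$-contamination of both $F_u$ and $F_v$. For a sample from this measure, one of $B_u$ and $B_v$ has probability at most $1/2$. □

PROOF OF LEMMA 3. Condition on the sample, and let $\xi_i$ be independent random signs. For a class $\mathcal F$ of functions, put
$$\mathcal R(\mathcal F)=E_\xi\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\xi_if(X_i)\Big| .$$
This quantity is subadditive under unions and sums of classes. Composition with a 1-Lipschitz function vanishing at zero at most doubles it [Ledoux and Talagrand (1991), Theorem 4.12]. For classes bounded by $1$, the identity $fg=\{(f+g)^2-(f-g)^2\}/4$ then gives
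$$\mathcal R(\mathcal F\cdot\mathcal G)\le4\{\mathcal R(\mathcal F)+\mathcal R(\mathcal G)\}.\tag{A.1}$$

Write $s=|x|$ and $V=x/|x|$. Each of the following classes has $\mathcal R\le C\sqrt{p/n}$.

(i) The nondecreasing functions of $s$ with values in $[-1,2]$. Order the sample by $|X_i|$, sum by parts and apply Doob's inequality. This gives $C/\sqrt n$.

(ii) The functions $V'MV$, where $M$ has operator norm at most $1$. The Frobenius norm of $M$ is at most $\sqrt p$, and $E\|\sum_i\xi_iV_iV_i'\|_F^2=n$.

(iii) The functions $v'V$ with $|v|\le1$, since $E|\sum_i\xi_iV_i|^2=n$.

(iv) The signs of affine functions, since halfspaces have Vapnik–Červonenkis dimension $p+1$ [van der Vaart and Wellner (1996), Theorem 2.6.4 and Corollary 2.2.8].

Now consider a ramp (2.3), for which $|b|\le w\le r/10$. If $s\ge2r$, then
$$Q(x)\ge s(s-2|b|)\ge3.6r^2\ge r^2+5rw,$$
so $\varphi(x)=1$. We may thus replace $x$ by $\bar sV$, where $\bar s=\min(s,2r)$. This gives
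$$\varphi(x)=\psi\{h_0(s)+h_1(s)V'MV+h_2(s)v'V\},\tag{A.2}$$
where $M=(A-I)/\delta$ and $v=-b/|b|$, with $0/0=0$, and
$$h_0=\frac12+\frac{\bar s^2-r^2}{10rw},\qquad h_1=\frac{\delta\bar s^2}{10rw},\qquad h_2=\frac{2|b|\bar s}{10rw}.$$
All three functions are nondecreasing, $h_1,h_2\ge0$, and $h_1+h_2\le2/5$. Hence truncating $h_0$ to $[-1,2]$ does not change (A.2).

By (i)–(iii), (A.1) and contraction, the class of all ramps has $\mathcal R\le C\sqrt{p/n}$. The other members of $\Phi$ are functions in (i) or differences of two of them. By (iv) and two further uses of (A.1), $\mathcal R(\Phi\cdot\mathcal X)\le C\sqrt{p/n}$. Symmetrization gives the bound on $E\Delta_n$. Changing one observation changes $\Delta_n$ by at most $2/n$, so the bounded differences inequality gives the tail bound. The suprema are universally measurable because the classes have finite-dimensional Borel parametrizations. □

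PROOF OF LEMMA 4. Rotate the coordinates so that $A$ is diagonal, with first entry $1+\delta$ and last entry $1$. Let $\varphi$ be the constant $1$ or a ramp built from this $A$ and $b=Am$. Since $Q=d-m'Am$, the function $\varphi$ is a mixture of indicators $1\{d>y\}$. So for $\chi\in\mathcal X(m,A)$, the average of $\varphi\chi$ over the dataset is at most $T_n(m,A)\le\gamma$ in absolute value. That average is also within $\gamma$ of $\int\varphi\chi\,dF$. Therefore
$$|E\varphi(Z)\chi(Z)|\le2\gamma,\qquad\chi\in\mathcal X(m,A).\tag{A.3}$$

*Step 1: rough bounds on $m$ and $\delta$.* Taking $\varphi=1$ and $\chi=\operatorname{sgn}\{m'(x-m)\}$, if $m\ne0$, gives
$$P\{|Z_1|<|m|\}\le2\gamma .\tag{A.4}$$
For every $u\ne0$, it follows that
$$E|\operatorname{sgn}u'(Z-m)-\operatorname{sgn}u'Z|=2P\{0<Z_1<|u'm|/|u|\}\le2\gamma .\tag{A.5}$$

The two vectors $(\sqrt{1+\delta},0,\dots,0,\pm1)'$ are orthogonal with respect to $A^{-1}$. Put
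$$\chi^\circ=\operatorname{sgn}\{(1+\delta)Z_1^2-Z_p^2\},\qquad\chi^*=\operatorname{sgn}(Z_1^2-Z_p^2).$$
By (A.3) and two uses of (A.5), $|E\varphi\chi^\circ|\le6\gamma$. Moreover $\chi^\circ\ge\chi^*$ and $E\chi^*=0$. Since the polar angle of $(Z_1,Z_p)$ is uniform,
$$E|\chi^\circ-\chi^*|=E\chi^\circ=\frac2\pi\arcsin\frac\delta{2+\delta}\le6\gamma .$$
As $\gamma\le1/400$, this gives $\delta\le20\gamma\le1/20$. We have also shown that
$$|E\varphi(Z)\operatorname{sgn}(u'Z)|\le4\gamma,\qquad|E\varphi(Z)\chi^*|\le12\gamma .\tag{A.6}$$

The uniform polar angle also gives $P\{|U_1|<y\}\ge(2/\pi)\min(1,y)$. Hence (A.4) implies
$$H(s)\min\{1,|m|/s\}\le\pi\gamma,\qquad s>0 .\tag{A.7}$$

*Step 2: the bound in terms of $L(F)$.* With $s=r_{1/2}$, (A.7) gives $|m|\le2\pi\gamma r_{1/2}$. Since $|b|\le1.05|m|$,
$$w=\delta r+|b|\le20\gamma(r+r_{1/2})\le(r+r_{1/2})/20 .$$
If $L(F)<\infty$, the density of $R$ on $[r-w,r+w]$ is therefore at most $(20/19)L(F)/(r+r_{1/2})$. Thus $\omega(r)\le43L(F)\gamma$.

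*Step 3: small radii.* If $w=0$, then $\omega(r)=0$ by continuity of $H$. If $w>r/10$, then $r<20|b|$, and so $r+w\le22|b|\le24|m|$. By (A.7),
$$\omega(r)\le H(24|m|)\le24\pi\gamma\le76\gamma .$$

*Step 4: the remaining radii.* Let $0<w\le r/10$, and use the ramp (2.3) at this $r$. Write $Q=Q(Z)$ and
$$W=Z'AZ,\qquad W^*=W-\delta(Z_1^2-Z_p^2).$$
The reflection $Z\mapsto-Z$ shows that $E\Psi(W)\operatorname{sgn}(b'Z)=0$. As $\Psi$ is nondecreasing and $Q=W-2b'Z$, (A.6) gives
$$E|\Psi(Q)-\Psi(W)|=-E\Psi(Q)\operatorname{sgn}(b'Z)\le4\gamma .\tag{A.8}$$
Exchanging $Z_1$ and $Z_p$ turns $W$ into $W^*$ and reverses $\chi^*$. Using monotonicity again, and then (A.6) and (A.8),
$$E|\Psi(W)-\Psi(W^*)|=2E\Psi(W)\chi^*\le2(12\gamma+4\gamma)=32\gamma .\tag{A.9}$$

On the event $|R-r|\le w$, we have
$$0.9r\le R\le1.1r,\qquad|R^2-r^2|\le2.1rw,\qquad\delta R^2+2|b|R\le2.2rw .$$
Thus $Q$, $W$ and $W^*$ all lie in $[r^2-5rw,r^2+5rw]$, where $\Psi$ is linear with slope $1/(10rw)$. Restrict the left sides of (A.8) and (A.9) to this event. Since $R$ and $U$ are independent, with $E|U_1|\ge\sqrt{2/(\pi p)}$ and $E|U_1^2-U_p^2|=4/(\pi p)$, we obtain
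$$4\gamma\ge\omega(r)\,\frac{1.8\,r|b|}{10rw}\sqrt{\frac2{\pi p}}\ge\frac{\omega(r)}{10\sqrt p}\cdot\frac{|b|}w,$$
$$32\gamma\ge\omega(r)\,\frac{0.81\,\delta r^2}{10rw}\cdot\frac4{\pi p}\ge\frac{\omega(r)}{10p}\cdot\frac{\delta r}w .$$
The fractions $|b|/w$ and $\delta r/w$ sum to one. Therefore $\omega(r)\le(40\sqrt p+320p)\gamma\le360p\gamma$. If $\delta=0$, the first inequality alone gives $\omega(r)\le40\sqrt p\,\gamma$. Steps 2–4 prove the lemma. □

PROOF OF THEOREM 1. Let
$$\tau=\tfrac1{12}\min\big[1,\max\{\sqrt{p/n},\eta\}\big]\ge\kappa/24 .$$
Put $F_0=F_{\beta,0,I}$ and $F_u=F_{\beta,0,I+\tau uu'}$. Write $S^u_\alpha$ for the ellipsoids of $F_u$, and let $B_u$ be the event $S^u_{1/2-\varepsilon}\subset\hat S\subset S^u_{1/2+\varepsilon}$.

Suppose that $B_u$ and $B_v$ both occur, with $|u'v|\le1/2$. Then $S^u_{1/2-\varepsilon}\subset S^v_{1/2+\varepsilon}$. Comparing support functions in the direction $u$ gives $r_{1/2-\varepsilon}^2(1+\tau)\le r_{1/2+\varepsilon}^2(1+\tau/4)$. By Lemma 1(b) and $\tau\le1/12$,
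$$\frac{24\varepsilon}\lambda\ge\frac12\log\frac{1+\tau}{1+\tau/4}\ge\frac{3\tau}{8(1+\tau)}\ge\frac\tau3 .$$
Then $\varepsilon\ge\lambda\kappa/1728$, contrary to the choice of $\varepsilon$. So $B_u$ and $B_v$ are disjoint, and Lemmas 1(c) and 2 give the result. □

PROOF OF THEOREM 2. By equivariance, take $\mu=0$ and $\Sigma=I$. Put $\gamma=\Delta_n+2k/n$ and $\Lambda=\min\{L(F),p\}\ge1/2$. We show that
$$\sup_x|\rho_n(x)-\rho(x)|\le800\Lambda\gamma .\tag{A.10}$$
This is trivial for $\gamma>1/400$, so suppose that $\gamma\le1/400$.

Each $\chi\in\mathcal X(0,I)$ changes sign under reflection in the hyperplane $u^\perp$. Hence $E1\{|Z|^2>y\}\chi(Z)=0$, and so $T_n(0,I)\le\gamma$. Rescaling $A$ changes neither $T_n$ nor $\rho_n$, so Lemma 4 applies to every minimizer $(m,A)$.

Fix $x$, and let $r=d(x)^{1/2}$ and $w=\delta r+|b|$. We have $|m|\le|b|$, and $|z-m|\le d(z)^{1/2}\le(1+\delta)|z-m|$ for all $z$. Therefore $r-w\le|x|\le r+w$ and
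$$\{z:|z|<r-w\}\subset\{z:d(z)<r^2\}\subset\{z:|z|\le r+w\}.$$
It follows that $\rho(x)$ lies in the interval $[H(r-w),H(r+w)]$, and that $\rho_n(x)$ lies within $\gamma$ of it. Thus
$$|\rho_n(x)-\rho(x)|\le\omega(r)+\gamma\le362\Lambda\gamma,$$
which proves (A.10).

By the definitions of $S_\alpha$ and $S_n(\alpha)$, (1.1) holds for all $\alpha$ whenever $\varepsilon>\sup|\rho_n-\rho|$. The first assertion now follows from Lemma 3. An $\eta$-contaminated sample arises by replacing a binomial number $k$ of observations, with $Ek/n=\eta$. Taking expectations in (A.10), and using $\operatorname{err}\le1$, gives the second assertion. □

PROOF OF COROLLARY 1. Theorem 2 gives the upper bound. For the lower bound, take $\beta=\min\{p,L^2/(4p)\}\ge1/p$. Then $\lambda=\min(p,L/2)$, and $L(F_{\beta,0,\Sigma})\le L$ by Lemma 1(a). By Theorem 1, the worst expected error is at least $\varepsilon/4$. For the normal family, apply Lemma 1(a) and Theorems 1 and 2 with $\beta=2$. □

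PROOF OF THEOREM 3. Every radial quantile of $F^\sigma$ tends to $1$ as $\sigma\to0$. Couple the samples through the quantile transform, so that $X_i\to V_i$ almost surely, with $V_1,\dots,V_n$ independent and uniform on the sphere. Suppose that the inclusions hold along some sequence $\sigma\to0$. Along it, $S_n(1/2)$ converges to the unit ball in Hausdorff distance. It suffices to show that this has probability zero.

In Example 3.2, it would force the polytope with vertices $V_1,\dots,V_n$ to contain the unit ball, which is impossible.

In Example 3.1, it would force $\hat\mu\to0$ and $\hat\Sigma/a_\sigma\to I$ for some numbers $a_\sigma>0$. Then $a_\sigma e_i\to1$ for every $i$. Multiplying the second equation of (3.1) by $\hat\Sigma^{-1}$ and taking traces gives $\sum_ie_iv_2(e_i)=np$. The conditions on $v_2$ therefore keep $a_\sigma$ away from $0$ and $\infty$. Along a subsequence with $a_\sigma\to a$, the first equation of (3.1) gives $v_1(1/a)\sum_iV_i=0$. Hence $\sum_iV_i=0$, an event of probability zero. □

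PROOF OF THEOREM 4. For the upper bound, repeat the proof of Theorem 2 with the last assertion of Lemma 4.

For the lower bound, take $\beta=p$, so that $E|Z|^p=1$. The function
$$f(m)=K(F_{p,m,I}\|F_{p,0,I})=E|Z+m|^p-1$$
is radial and twice continuously differentiable, with $f(0)=0$. For $|m|\le1/p$, its Laplacian is
$$p(2p-2)E|Z+m|^{p-2}\le2p^2(1+|m|)^{p-2}\le2ep^2 .$$
Integrating in polar coordinates gives $f(m)\le ep|m|^2$ on this ball.

Put
$$\tau=\tfrac1{12}\min\big[p^{-1/2},\max\{\sqrt{p/n},\eta\}\big],\qquad s=\frac{\tau}{2\sqrt p},\qquad F_u=F_{p,su,I},\qquad F_0=F_{p,0,I}.$$
Then $K(F_u\|F_0)\le\tau^2$. Let $\varepsilon=\min\{1,\sqrt p\,\kappa\}/2400$, and define $B_u$ as in the proof of Theorem 1.

If $B_u$ and $B_v$ both occur with $|u'v|\le1/2$, then the ball of radius $r_{1/2-\varepsilon}$ about $su$ lies in the ball of radius $r_{1/2+\varepsilon}$ about $sv$. Since $r_{3/4}=(\log4)^{1/p}\le2$, Lemma 1(b) gives
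$$s\le s|u-v|\le r_{1/2+\varepsilon}-r_{1/2-\varepsilon}\le48\varepsilon/p .$$
Thus $\varepsilon\ge\sqrt p\,\tau/96\ge\min\{1,\sqrt p\,\kappa\}/2304$, a contradiction. By Lemma 2, the worst expected error is at least $\varepsilon/4$. □
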